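\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathcal{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\UR}{\U(\R)}
\newcommand{\useq}{\U_{\mathit{seq}}}
\newcommand{\uconf}{\U_{\mathit{conf}}}
\newcommand{\ras}{\to^{*}}
\newcommand{\La}{\Leftarrow}
\newcommand{\tb}{\mathsf{tb}}
\newcommand{\vars}{\mathcal{V}\mathit{ar}}
\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\real}{\mathrel{\triangleright}}
\newcommand{\lead}{\rightsquigarrow}
\newcommand{\capp}{\mathrm{cap}}
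\newcommand{\al}{\mathrm{al}}

\title{Confluence of Stratified Conditional Term Rewrite Systems\\ via Unravelings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unravelings translate conditional term rewrite systems into unconditional ones. Gmeiner proved that a right-stable deterministic conditional system is confluent if its sequential unraveling is confluent and terminating, and asked whether termination can be omitted.

We show that it cannot. There is a terminating, non-confluent normal 1-CTRS whose unraveling is confluent and weakly normalizing.

We then prove a more general criterion. A deterministic system is divided into levels by means of sorts. If its unraveling is confluent, it suffices that each level meets one of three conditions: a normalization condition that follows from weak innermost normalization, weak left-linearity relative to the lower levels, or termination relative to the lower levels. The last two come with a syntactic restriction on patterns, which all right-stable constructor systems satisfy. The criterion contains Gmeiner's theorem and the known criterion for weakly left-linear systems. It also applies to systems that are neither weakly normalizing nor weakly left-linear.
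\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

An unraveling $\U$ turns a conditional term rewrite system (CTRS) $\R$ into an unconditional system (TRS) $\UR$ that evaluates conditions below auxiliary function symbols \cite{Mar96,Ohl02}. One would like to infer confluence of $\R$ from confluence of $\UR$. The obstacle is unsoundness: $\UR$ may join terms that $\R$ does not join.

For a deterministic CTRS (DCTRS), the inference is known to be valid under each of the following hypotheses.
\begin{enumerate}
\item $\R$ is weakly left-linear (Gmeiner, Nishida and Gramlich \cite{GNG13}; see also Winkler and Thiemann \cite{WT15}).
\item $\R$ is right-stable and its sequential unraveling $\useq(\R)$ terminates (Gmeiner \cite{Gme17}).
\item $\R$ terminates and its normal forms are irreducible in $\useq(\R)$ (Guti\'errez, Lucas and V\'itores \cite[Theorem~5.16]{GLV24}).
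\end{enumerate}
Each hypothesis concerns the whole system. A program that generates an infinite stream and contains the rule $\m{max}(x,x)\to x$ satisfies none of them. Whether termination in the second result is needed at all was left open in \cite{Gme17}.

\subsection{Overview and Outline}

We first settle this question. Termination of the unraveled system cannot be omitted. Nor can it be replaced by weak normalization of the unraveled system together with termination of the CTRS (Theorem~\ref{tm_counter}).

Our main result (Theorem~\ref{tm_main}) replaces the global hypotheses by conditions on the levels of a sort hierarchy. Different levels may satisfy different conditions. Two of the three conditions require the rules of the level to be \emph{tame}, a syntactic restriction on their patterns. In return they disregard non-linear variables and infinite computations of lower levels. The sorts serve only as a certificate, and confluence is obtained for all terms. The three results above follow from the case of a single level. That case also shows that in the second result right-stability is superfluous and weak innermost normalization is enough.

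Sections~\ref{sec_prelim} and~\ref{sec_unravel} fix notation and the class of unravelings. Section~\ref{sec_sound} gives the counterexample and then proves soundness properties of innermost derivations and of a new class, the \emph{safe} derivations. Section~\ref{sec_conf} derives the confluence criterion, applies it, and shows that neither part of tameness can be dropped. Section~\ref{sec_conc} discusses related work.

\section{Preliminaries}\label{sec_prelim}

We use the standard terminology of \cite{BN98,Ohl02}. Signatures and CTRSs are finite, the set $\V$ of variables is countably infinite, and left-hand sides are not variables. For a conditional rule
\[
\alpha:\quad l\to r\La s_1\ras t_1,\dots,s_k\ras t_k \qquad (k\ge 0)
\]
we put $t_0=l$, $s_{k+1}=r$ and $X_i=\vars(t_0,\dots,t_{i-1})$, so that $X_0=\emptyset$. The rule is \emph{deterministic} if $\vars(s_i)\subseteq X_i$ for $1\le i\le k+1$. Throughout, $\R$ is a DCTRS over a signature $\F$, that is, a set of such rules. Its rewrite relation $\to_\R$ is the union of the relations $\to_{\R_j}$, where $\R_0=\emptyset$ and $\R_{j+1}$ consists of the instances $l\sigma\to r\sigma$ with $s_i\sigma\ras_{\R_j}t_i\sigma$ for $1\le i\le k$. Deleting all conditions gives $\R_u$.

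The terms $t_0,\dots,t_k$ are the \emph{patterns} of $\alpha$. A variable is \emph{used} in $\alpha$ if it occurs in one of $s_1,\dots,s_{k+1}$. It is \emph{critical} in $\alpha$ if it is used and occurs more than once in the sequence $t_0,\dots,t_k$. A DCTRS without critical variables is \emph{weakly left-linear} \cite{GGS12}.

A DCTRS is \emph{right-stable} if in every rule each $t_i$ with $i\ge1$ is a linear constructor term or a ground $\R_u$-normal form, and contains no variable of $X_i$. It is a \emph{normal 1-CTRS} if all these $t_i$ are ground $\R_u$-normal forms. It is a \emph{constructor system} if all proper subterms of left-hand sides are constructor terms.

By \cite{LMM05}, a DCTRS is \emph{operationally terminating} if and only if it is quasi-decreasing. The latter means that there is a well-founded order $\succ$ on terms that contains $\to_\R$, makes every term greater than its proper subterms, and satisfies $l\sigma\succ s_i\sigma$ whenever $1\le i\le k$ and $s_j\sigma\ras_\R t_j\sigma$ for $1\le j<i$.

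\section{Unravelings}\label{sec_unravel}

We treat the sequential unraveling together with the variants in which rules share the evaluation of a common initial part.

\begin{definition}[sequential unravelings with sharing]\label{df_unravel}
For every rule $\alpha\in\R$ and $1\le i\le k$ choose a symbol $U^\alpha_i\notin\F$. An equality $U^\alpha_i=U^\beta_j$ is permitted only if $i=j$, the rules $\alpha$ and $\beta$ have the same terms $t_0,s_1,t_1,\dots,t_{i-1},s_i$, and $U^\alpha_h=U^\beta_h$ for $1\le h<i$. If $k=0$, let $\rho^\alpha_0$ be $l\to r$. Otherwise let
\[
\begin{aligned}
\rho^\alpha_0&:& l&\to U^\alpha_1(s_1,\vec X_1),\\
\rho^\alpha_i&:& U^\alpha_i(t_i,\vec X_i)&\to U^\alpha_{i+1}(s_{i+1},\vec X_{i+1})\qquad(0<i<k),\\
\rho^\alpha_k&:& U^\alpha_k(t_k,\vec X_k)&\to r,
\end{aligned}
\]
where $\vec X$ lists $X$ in a fixed order. Put $\U(\alpha)=\{\rho^\alpha_0,\dots,\rho^\alpha_k\}$ and $\UR=\bigcup_{\alpha\in\R}\U(\alpha)$.
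\end{definition}

Without sharing this is $\useq$ \cite{Ohl02}. Maximal sharing gives the unraveling $\uconf$ of \cite{GNG13}. From now on $\U$ is any unraveling of this kind. The restriction on sharing ensures that
\begin{equation}\label{eq_share}
U^\alpha_{i+1}=U^\beta_{i+1}\quad\text{implies}\quad\rho^\alpha_i=\rho^\beta_i .
\end{equation}

Terms over $\F$ are \emph{original}, and terms whose root is some $U^\alpha_i$ are \emph{U-terms}. Steps, derivations, reducts and normal forms refer to $\UR$ unless another system is indicated. We write $\approx$ for convertibility in $\UR$. The usual induction on the depth of a conditional step gives \emph{completeness}: $s\to_\R t$ implies $s\to^+t$ \cite{Mar96,Gme17}. The unraveling is \emph{sound} for $\R$ if $s\ras t$ implies $s\ras_\R t$ for original terms. It is \emph{sound for joinability} if original terms that are joinable in $\UR$ are joinable in $\R$.

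\begin{definition}[back-translation \cite{GGS10}]
Let $\tb(x)=x$ for $x\in\V$, let $\tb(f(u_1,\dots,u_m))=f(\tb(u_1),\dots,\tb(u_m))$ for $f\in\F$, and let
\[
\tb(U^\alpha_i(w,\vec X_i\theta))=l\,\tb(\theta).
\]
Here $l$ is the left-hand side of $\alpha$, and $\tb(\theta)$ maps $x$ to $\tb(x\theta)$. A term is \emph{legal} if each of its subterms of the form $U^\alpha_i(w,\vec X_i\theta)$ is convertible to $l\theta$.
\end{definition}

Note that $\tb(p\theta)=p\,\tb(\theta)$ for original $p$.

\begin{lemma}[legal terms]\label{lm_legal}
Original terms are legal. Subterms and reducts of legal terms are legal. If $u$ is legal, then $u\approx\tb(u)$.
\end{lemma}

\begin{proof}
The statements on original terms and subterms are immediate, and the last statement follows by induction on $u$. Let $u$ be legal and $u\to v$. A U-term in $v$ that is not a subterm of $u$ lies strictly above the step or is created by the right-hand side. In the first case it has the form $U^\alpha_i(w',\vec X_i\theta')$ and results from a subterm $U^\alpha_i(w,\vec X_i\theta)$ of $u$ by a step in an argument. It is therefore convertible to $l\theta$ and hence to $l\theta'$. In the second case it has the form $U^\alpha_{i+1}(s_{i+1},\vec X_{i+1})\theta$ and is convertible to the redex. The redex is $l\theta$ or $U^\alpha_i(t_i,\vec X_i)\theta\approx l\theta$.
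\end{proof}

\section{Soundness and Unsoundness of Derivations}\label{sec_sound}

\subsection{A Confluent Unraveling of a Non-Confluent System}

The following system uses the mechanism of Marchiori's unsoundness example \cite{Mar96}: a non-linear rule duplicates a U-term, and the two copies do things that no single original term can do. The new ingredient is feedback. The unsound derivation enables a rule that joins the very peaks that made the derivation unsound.

\begin{theorem}[unsoundness for confluence]\label{tm_counter}
There is a normal 1-CTRS $\R$, which is in particular a right-stable DCTRS, such that
\begin{enumerate}
\item $\R$ is a constructor system, and $\R_u$ and hence $\to_\R$ terminate,
\item $\UR$ is confluent and weakly normalizing, and
\item some term has two distinct $\R$-normal forms.
\end{enumerate}
\end{theorem}

\begin{proof}
Abbreviate $c=\m p(1,\omega)$, $d=\m p(\omega,1)$ and $e=\m p(1,1)$, where $1$ and $\omega$ are constants. Let $\R$ consist of
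\begin{gather*}
\m a\to c,\qquad \m a\to d,\qquad \m b\to c,\qquad \m b\to d,\qquad
\m s(x)\to\omega,\qquad \m s(\m p(1,y))\to 1,\\
\m h(x,x)\to\m g(x,x,\m f(d)),\qquad \m g(\m p(y,1),z,z)\to 1,\\
\m f(x)\to x\La \m s(x)\ras 1,\qquad
\omega\to 1\La \m h(\m f(\m a),\m f(\m b))\ras 1 .
\end{gather*}
No sharing is possible, and $\U$ replaces the last two rules by
\[
\m f(x)\to U(\m s(x),x),\quad U(1,x)\to x,\quad
\omega\to W(\m h(\m f(\m a),\m f(\m b))),\quad W(1)\to1 .
\]

(1) The constructors are $1$ and $\m p$. The lexicographic path order with precedence $\m a,\m b,\m s,\m h>\m f,\m g,\m p,\omega>1$ orients $\R_u$.

(2) Let $w=U(\m s(c),d)$ and $w'=U(\omega,d)$. Both $\m f(\m a)$ and $\m f(\m b)$ rewrite to $w$. Moreover $w\to U(1,d)\to d$, and both $w$ and $\m f(d)$ rewrite to $w'$. Hence
\[
\omega\ras W(\m h(w,w))\to W(\m g(w,w,\m f(d)))\ras W(\m g(d,w',w'))\to W(1)\to 1 .
\]
It follows that each rule of the following TRS $\Q$ is a derivation in $\UR$:
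\begin{gather*}
\m a\to e,\quad \m b\to e,\quad \omega\to1,\quad \m s(x)\to1,\quad \m f(x)\to x,\quad U(1,x)\to x,\quad W(1)\to1,\\
\m h(x,x)\to\m g(x,x,e),\qquad \m g(\m p(y,1),z,z)\to1 .
\end{gather*}
The same path order orients $\Q$, and $\Q$ has no critical pairs, so $\Q$ is terminating and confluent. The two sides of each rule of $\UR$ have the same $\Q$-normal form. For the rule for $\omega$ this follows from $W(\m h(e,e))\to_\Q W(\m g(e,e,e))\ras_\Q 1$, and the other rules are immediate. Thus convertible terms are joinable in $\Q$, and therefore in $\UR$. Every left-hand side of $\UR$ is $\Q$-reducible, so $\Q$-normal forms are normal forms of $\UR$. This gives weak normalization.

(3) Let $\R'$ be $\R$ without the rule for $\omega$. In $\R'$ the terms $\omega$, $c$ and $d$ are irreducible. The only proper $\R'$-reduct of $\m s(d)$ is $\omega$, so $\m f(d)$ is irreducible as well. The common $\R'$-reducts of $\m f(\m a)$ and $\m f(\m b)$ are $\m f(c)$, $\m f(d)$, $c$ and $d$. An $\R'$-derivation from $\m h(\m f(\m a),\m f(\m b))$ to $1$ must pass through $\m g(u,u,\m f(d))$, where $u$ is one of these four terms and rewrites both to $\m f(d)$ and to an instance of $\m p(y,1)$. The first requirement forces $u=\m f(d)$, which violates the second. So there is no such derivation.

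Suppose that $\omega$ is $\R$-reducible, and take the least $j$ such that $\R_{j+1}$ contains $\omega\to1$. Then $\R_j=\R'_j$ and $\m h(\m f(\m a),\m f(\m b))\ras_{\R_j}1$, a contradiction. Hence $c$ and $d$ are distinct $\R$-normal forms of $\m a$.
\end{proof}

This system has just one critical variable, namely $x$ in the rule for $\m h$. It also shows that the hypothesis on normal forms in \cite[Theorem~5.16]{GLV24} cannot be omitted.

\subsection{Innermost Derivations}

Gmeiner \cite{Gme17} proved that innermost derivations of $\useq(\R)$ are sound if $\R$ is right-stable. For derivations to normal form a direct induction works for every DCTRS. A substitution is \emph{normalized} if its values are normal forms.

\begin{lemma}[soundness of innermost normalization]\label{lm_inner}
Let $t$ be original, let $\theta$ be normalized, and let $t\theta\ras v$ be an innermost derivation to a normal form. Then $t\,\tb(\theta)\ras_\R\tb(v)$.
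\end{lemma}

\begin{proof}
We use induction on the length of the derivation and then on the size of $t$. If $t$ is a variable, then $v=t\theta$. Let $t=f(p_1,\dots,p_m)$. The steps before the first root step, or all steps if there is no root step, form innermost derivations from the $p_j\theta$ to normal forms $v_j$. With $u=f(v_1,\dots,v_m)$, the induction hypothesis gives $t\,\tb(\theta)\ras_\R\tb(u)$. If there is no root step, then $u=v$.

Otherwise $u=l\theta_1$ with $\theta_1$ normalized. Follow the derivation until it ends or applies a rule of the form $\rho^\alpha_k$ at the root. Each earlier root step produces a term $U^\alpha_i(s_i\theta_i,\vec X_i\theta_i)$ with $\theta_i$ normalized. The subsequent steps normalize $s_i\theta_i$ by a shorter innermost derivation. If a further root step follows, the normal form obtained is $t_i\theta_{i+1}$, where $\theta_{i+1}$ is normalized and agrees with $\theta_i$ on $X_i$.

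If the derivation ends before a rule $\rho^\alpha_k$ is applied at the root, then $\tb(v)=l\,\tb(\theta_1)=\tb(u)$. Otherwise, by \eqref{eq_share}, the root steps considered use $\rho^\alpha_0,\dots,\rho^\alpha_k$ for a single rule $\alpha$. Put $\sigma=\tb(\theta_{k+1})$. The induction hypothesis gives $s_i\sigma\ras_\R t_i\sigma$ for $1\le i\le k$, and $r\sigma\ras_\R\tb(v)$. Thus $\tb(u)=l\sigma\to_\R r\sigma\ras_\R\tb(v)$.
\end{proof}

\begin{definition}[sound normalization]
An original term $s$ is \emph{soundly normalizing} if there is a normal form $v$ with $s\ras v$ and $s\ras_\R\tb(v)$.
\end{definition}

The second case of the next lemma adapts Ohlebusch's result that $\useq(\R)$ is innermost terminating if $\R$ is quasi-decreasing \cite{Ohl02}.

\begin{lemma}[criteria for sound normalization]\label{lm_norm}
An original term $s$ is soundly normalizing in each of the following cases.
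\begin{enumerate}
\item There is an innermost derivation from $s$ to a normal form.
\item $\R$ is operationally terminating.
\item Some $\R$-reduct of $s$ is a normal form of $\UR$.
\end{enumerate}
\end{lemma}

\begin{proof}
Case 1 is Lemma~\ref{lm_inner}, and case 3 follows from completeness. For case 2 let $\succ$ witness that $\R$ is quasi-decreasing. We show by induction on $t\,\tb(\theta)$ with respect to $\succ$ that $t\theta$ has an innermost derivation to a normal form, for $t$ original and $\theta$ normalized.

This is clear if $t$ is a variable. Otherwise normalize the arguments by the induction hypothesis. By Lemma~\ref{lm_inner} the result $u$ satisfies $t\,\tb(\theta)\succeq\tb(u)$. If $u$ is reducible, perform a root step. Whenever a term $U^\alpha_i(s_i\theta_i,\vec X_i\theta_i)$ is reached as in the previous proof, Lemma~\ref{lm_inner} shows that $\tb(\theta_i)$ satisfies the first $i-1$ conditions of $\alpha$. Hence $\tb(u)=l\,\tb(\theta_i)\succ s_i\,\tb(\theta_i)$, and $s_i\theta_i$ can be normalized by the induction hypothesis. Then perform another root step if there is one. After finitely many rounds we reach a normal form or a term $r\theta_{k+1}$ with $\tb(u)\to_\R r\,\tb(\theta_{k+1})$. The induction hypothesis applies to the latter.
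\end{proof}

\subsection{Safe Derivations}

To do without normal forms we separate a system into levels.

\begin{definition}[stratification]
A \emph{stratification} of $\UR$ consists of a finite set of sorts, a \emph{level} in $\mathbb N$ for each sort, a sort for each variable, and a type $\tau_1\times\dots\times\tau_m\to\tau$ for each $m$-ary symbol, including the U-symbols. We require that
\begin{itemize}
\item in each such type, the level of every $\tau_j$ is at most the level of $\tau$,
\item every sort has infinitely many variables, and
\item the two sides of each rule of $\UR$ are well-sorted and have the same sort.
\end{itemize}
The level of a well-sorted term is that of its sort. The level of a rule is that of its left-hand side, and the level of a step is that of its rule.
\end{definition}

A single sort always gives a stratification. In any stratification, the rules of $\U(\alpha)$ have the level of $\alpha$, and the level of a subterm is at most that of the term. Well-sortedness and sorts are preserved by $\tb$ and by $\to$, and by completeness also by $\to_\R$.

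\begin{definition}[tame rules]\label{df_tame}
A rule of $\R$ of level $n$ is \emph{tame} if the following hold.
\begin{enumerate}
\item[(i)] No used variable occurs in two patterns $t_i$ and $t_j$ with $i\neq j$.
\item[(ii)] Let $q$ be a non-variable subterm of a pattern, of level less than $n$. After its variable occurrences are replaced by distinct fresh variables, $q$ unifies with no left-hand side of $\R$.
\end{enumerate}
\end{definition}

The rules of a right-stable constructor system are tame in every stratification.

We prove soundness for joinability level by level. For $n\ge-1$ consider the statement
\begin{quote}
$J(n)$: convertible well-sorted original terms of the same sort, of level at most $n$, are joinable in $\R$.
\end{quote}
The statement $J(-1)$ is vacuous.

\medskip\noindent\textbf{Standing assumptions.} For the rest of this section we fix a stratification and a level $n$. We assume that $J(n-1)$ holds and that all rules of level $n$ are tame. All terms considered are legal, well-sorted and of level at most $n$. This class is closed under subterms and reducts. Terms and steps of level less than $n$ are called \emph{low}.

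\begin{definition}[settled terms, safe steps]
A term is \emph{settled} if all steps in all derivations from it are low. A step with rule $\rho$ and substitution $\theta$ is \emph{safe} if it is low, or if $x\theta$ is settled for every variable $x$ of $\rho$ that is critical in some $\beta\in\R$ with $\rho\in\U(\beta)$. A derivation is safe if all its steps are safe.
\end{definition}

Variables and low terms are settled, and so are subterms and reducts of settled terms.

We shall see that safe derivations are sound up to conversion of low subterms. To make this precise, define a relation $\sim$ between original terms of the same sort as follows.
\begin{itemize}
\item Low terms are related if and only if they are convertible.
\item A variable of level $n$ is related only to itself.
\item A term $f(p_1,\dots,p_m)$ of level $n$ is related exactly to the terms $f(q_1,\dots,q_m)$ with $p_j\sim q_j$ for all $j$.
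\end{itemize}
This is an equivalence relation, and it is closed under contexts. Write $s\lead u$ if $s\ras_\R s'\sim\tb(u)$ for some $s'$.

\begin{lemma}[properties of $\sim$]\label{lm_sim}\mbox{}
\begin{enumerate}
\item Finitely many terms of one $\sim$-class have a common $\R$-reduct in that class.
\item If $u\to v$ is a low step, then $\tb(u)\sim\tb(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Use induction on one of the terms. For low terms apply $J(n-1)$ repeatedly; by completeness all $\R$-reducts stay in the class. Terms of level $n$ are all the same variable, or they have the same root and the induction hypothesis applies to their arguments.

(2) Use induction on $u$. If $u$ is low, then $\tb(u)\approx u\approx v\approx\tb(v)$ by Lemma~\ref{lm_legal}. Otherwise the step lies in an argument of $u$. The claim follows from the induction hypothesis, the definition of $\tb$ and closure under contexts.
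\end{proof}

The back-translation forgets the terms for which the conditions of a rule were evaluated. The next definition records them. Let $\Sigma$ assign sets of original terms to variables. A \emph{$\Sigma$-instance} of an original term is obtained by replacing each occurrence of a variable $x$ by an element of $\Sigma(x)$. Different occurrences may receive different elements.

\begin{definition}[realization]
Let $s$ be an original term of the same sort as $u$. By recursion on $u$, we say that $s$ \emph{realizes} $u$, written $s\real u$, if one of the following holds.
\begin{enumerate}
\item[(R1)] $u$ is settled and $s\lead u$.
\item[(R2)] $u=f(u_1,\dots,u_m)$ with $f\in\F$, and $s\ras_\R f(p_1,\dots,p_m)$ with $p_j\real u_j$ for all $j$.
\item[(R3)] $u=U^\alpha_i(w,\vec X_i\theta)$, and for each $x\in X_i$ there is a finite non-empty set $\Sigma(x)$ of terms realizing $x\theta$, such that
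\begin{enumerate}
\item[(a)] $s$ rewrites in $\R$ to a $\Sigma$-instance of $t_0$, and for $1\le j<i$ some $\Sigma$-instance of $s_j$ rewrites in $\R$ to a $\Sigma$-instance of $t_j$;
\item[(b)] some $\Sigma$-instance of $s_i$ realizes $w$;
\item[(c)] $\Sigma(x)$ is a singleton if $x$ is used in some rule $\beta$ with $U^\beta_i=U^\alpha_i$.
\end{enumerate}
\end{enumerate}
\end{definition}

Clause (R3) depends only on the symbol $U^\alpha_i$ and not on the choice of $\alpha$. Two facts are immediate. First, $s\ras_\R s'\real u$ implies $s\real u$. Second, if $p$ is original and the elements of each $\Sigma(x)$ realize $x\theta$, then by (R2) every $\Sigma$-instance of $p$ realizes $p\theta$. Since variables realize themselves, every original term realizes itself.

\begin{lemma}[merging realizers]\label{lm_merge}
If $s\real u$, then $s\lead u$. Finitely many terms that realize $u$ have a common $\R$-reduct. If $u$ is settled, this reduct can be chosen to realize $u$.
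\end{lemma}

\begin{proof}
We prove the first statement by induction on $u$. Case (R1) is trivial. In case (R2) use the induction hypothesis and closure of $\sim$ under contexts. In case (R3), $s$ rewrites in $\R$ to a $\Sigma$-instance of $l$. By the induction hypothesis each element of $\Sigma(x)$ rewrites in $\R$ to a term related to $\tb(x\theta)$. So $s$ rewrites in $\R$ to a term related to $l\,\tb(\theta)=\tb(u)$.

By Lemma~\ref{lm_sim}(1), finitely many realizers therefore have a common $\R$-reduct $s'\sim\tb(u)$. If $u$ is settled, then $s'\real u$ by (R1).
\end{proof}

\begin{lemma}[matching]\label{lm_match}
Let $p$ be a pattern of a rule of level $n$, and let $s\real p\theta$. Then for each $x\in\vars(p)$ there is a finite non-empty set $\Sigma(x)$ of terms realizing $x\theta$, such that $s$ rewrites in $\R$ to a $\Sigma$-instance of $p$. Moreover, $\Sigma(x)$ can be taken to be a singleton for all $x$ such that $x$ occurs only once in $p$ or $x\theta$ is settled.
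\end{lemma}

\begin{proof}
We show the following by induction on the subterms $q$ of $p$. Every term $s$ with $s\real q\theta$ rewrites in $\R$ to a term obtained from $q$ by replacing each occurrence of a variable $x$ by a realizer of $x\theta$. This is trivial if $q$ is a variable.

Let $q=f(q_1,\dots,q_m)$ have level $n$. If $s\real q\theta$ holds by (R1), then $s\ras_\R f(p_1,\dots,p_m)$ with $p_j\sim\tb(q_j\theta)$. Each $q_j\theta$ is settled, so $p_j\real q_j\theta$. Thus (R2) holds in any case, and we apply the induction hypothesis to the arguments.

Let $q$ be low and not a variable. By Lemma~\ref{lm_merge} and completeness, $s\approx q\,\tb(\theta)$. By $J(n-1)$ these two terms have a common $\R$-reduct. By Definition~\ref{df_tame}(ii), no $\R$-derivation from $q\,\tb(\theta)$ has a step at a non-variable position of $q$. Hence the common reduct arises from $q$ by replacing each occurrence of a variable $x$ by an $\R$-reduct of $\tb(x\theta)$. As $x\theta$ is low, such a reduct realizes $x\theta$ by (R1).

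Now take $q=p$, and let $\Sigma(x)$ collect the terms that replace the occurrences of $x$. If $x\theta$ is settled, use Lemma~\ref{lm_merge} to rewrite them all to a single realizer.
\end{proof}

\begin{lemma}[key lemma]\label{lm_key}
If $s\real u$ and $u\to v$ is safe, then $s\real v$.
\end{lemma}

\begin{proof}
We use induction on $u$. If $u$ is settled, then the step is low and $v$ is settled. Lemmas~\ref{lm_merge} and~\ref{lm_sim}(2) give $s\lead v$, so (R1) applies.

Let $u$ not be settled. Then $u$ has level $n$, and $s\real u$ holds by (R2) or (R3). If the step lies in an argument of $u$, then by the induction hypothesis every realizer of that argument realizes its reduct. So the same witnesses show $s\real v$.

It remains to treat a root step, with rule $\rho=\rho^\alpha_i$ and substitution $\theta$. If $i=0$, let $\Sigma$ be the empty assignment and put $s'=s$. If $i\ge1$, then $u=U^\alpha_i(t_i\theta,\vec X_i\theta)$. In that case take $\Sigma$ from (R3), and let $s'$ be the $\Sigma$-instance of $s_i$ given by (b). In both cases $s'\real t_i\theta$. Lemma~\ref{lm_match} gives an assignment $\Sigma'$ on $\vars(t_i)$ such that $s'$ rewrites in $\R$ to a $\Sigma'$-instance of $t_i$. Let $\Sigma''$ be the pointwise union of $\Sigma$ and $\Sigma'$. It assigns to each $x\in X_{i+1}$ a finite non-empty set of realizers of $x\theta$, and it satisfies (a) with $i+1$ in place of $i$.

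We claim:
\begin{equation}\label{eq_single}
\text{if $x\in X_{i+1}$ is used in a rule $\beta$ with $\rho\in\U(\beta)$, then $\Sigma''(x)$ is a singleton.}
\end{equation}
Indeed, $\rho=\rho^\beta_i$, so $\beta$ has level $n$ and has the same patterns $t_0,\dots,t_i$ as $\alpha$. By Definition~\ref{df_tame}(i), $x$ belongs to exactly one of $X_i$ and $\vars(t_i)$. In the first case $\Sigma''(x)=\Sigma(x)$ is a singleton by (c). In the second case $\Sigma''(x)=\Sigma'(x)$. Either $x$ occurs only once in $t_i$, or it is critical in $\beta$ and then $x\theta$ is settled by safety. So $\Sigma'(x)$ is a singleton by Lemma~\ref{lm_match}.

Suppose $i<k$. Then $v=U^\alpha_{i+1}(s_{i+1}\theta,\vec X_{i+1}\theta)$, and $\Sigma''$ witnesses (R3) for $v$. Condition (a) was noted above. Condition (b) holds because every $\Sigma''$-instance of $s_{i+1}$ realizes $s_{i+1}\theta$. Condition (c) follows from \eqref{eq_share} and \eqref{eq_single}.

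Suppose $i=k$, so that $v=r\theta$. For $x\in X_{k+1}$ let $x\sigma$ be the element of $\Sigma''(x)$ if this set is a singleton. Otherwise let $x\sigma$ be a common $\R$-reduct of its elements, which exists by Lemma~\ref{lm_merge}. Every $\Sigma''$-instance of a pattern $t_j$ rewrites in $\R$ to $t_j\sigma$. By \eqref{eq_single} with $\beta=\alpha$, the only $\Sigma''$-instance of $s_j$ is $s_j\sigma$, for $1\le j\le k+1$. So (a) gives $s\ras_\R l\sigma$ and $s_j\sigma\ras_\R t_j\sigma$ for $1\le j\le k$. Consequently $s\ras_\R l\sigma\to_\R r\sigma\real r\theta$, and $s\real v$.
\end{proof}

\begin{lemma}[soundness of safe derivations]\label{lm_safe}
Under the standing assumptions, a safe derivation from an original term $s$ to a term $v$ implies $s\lead v$. Two original terms with safe derivations to a common term are joinable in $\R$.
\end{lemma}

\begin{proof}
From $s\real s$ and Lemma~\ref{lm_key} we get $s\real v$. Both statements now follow from Lemma~\ref{lm_merge}.
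\end{proof}

\section{Confluence of Stratified Systems}\label{sec_conf}

We drop the standing assumptions and state the conditions that a level may satisfy.

\begin{definition}[admissible stratification]\label{df_adm}
A stratification is \emph{admissible} if every level $n$ satisfies at least one of the following.
\begin{enumerate}
\item[(N)] Every well-sorted original term of level $n$ is soundly normalizing.
\item[(L)] The rules of $\R$ of level $n$ are tame, and their critical variables have level less than $n$.
\item[(T)] The rules of $\R$ of level $n$ are tame, and no derivation in $\UR$ from a well-sorted term of level $n$ contains infinitely many steps of level $n$.
\end{enumerate}
\end{definition}

Lemma~\ref{lm_norm} gives sufficient conditions for (N). Condition (L) is syntactic. The second part of (T) holds if the unraveled rules of level $n$ terminate relative to the unraveled rules of lower levels. The latter need not terminate themselves.

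\begin{lemma}[joinability of well-sorted terms]\label{lm_levels}
If $\UR$ is confluent and the stratification is admissible, then $J(n)$ holds for all $n$.
\end{lemma}

\begin{proof}
Assume $J(n-1)$, and let $s\approx t$ be well-sorted original terms of the same sort of level $n$.

In case (N), confluence implies that $s$ and $t$ have the same unique normal form $v$. Both rewrite in $\R$ to $\tb(v)$.

In the other two cases the standing assumptions hold. By Lemma~\ref{lm_safe} it suffices to join $s$ and $t$ by safe derivations. In case (L), critical variables are instantiated by low terms, which are settled. So all derivations from $s$ and $t$ are safe, and confluence provides the required ones.

In case (T), we first show that $s$ has a safe derivation to a settled term. Let $u$ be a reduct of $s$ that is not settled, and let $u'$ be a minimal subterm of $u$ that is not settled. Then $u'$ has level $n$. Choose a derivation from $u'$ that consists of low steps followed by one step of level $n$. The low steps lie below the root, and the arguments remain settled. Therefore the last step is a root step, and all proper subterms of its redex are settled. This gives a safe derivation from $u$ that contains a step of level $n$. By (T), repeating the construction leads to a settled term.

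So $s$ and $t$ have safe derivations to settled terms. By confluence these terms have a common reduct. It is reached by low steps only, and low steps are safe.
\end{proof}

It remains to pass to arbitrary terms. We use the decomposition into caps and aliens known from modularity and persistency proofs \cite{Toy87,AT97,JT08}. The argument is short because $\UR$ is already known to be confluent.

\begin{lemma}[removal of sorts]\label{lm_unsort}
Let $\UR$ be confluent, and let $J(n)$ hold for all $n$ in some stratification. Then any two convertible original terms are joinable in $\R$.
\end{lemma}

\begin{proof}
The \emph{head sort} of a term is the result sort of its root symbol. For a variable it is a new value $\bot$. A term is \emph{firm} if all its reducts have its head sort. For each sort $\tau$ and each $\approx$-class $[u]$ choose a variable $z_{\tau,[u]}$ of sort $\tau$, all of them distinct. If $u=f(u_1,\dots,u_m)$ with $f:\tau_1\times\dots\times\tau_m\to\tau$, put
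\[
\capp_\tau(u)=f(\capp_{\tau_1}(u_1),\dots,\capp_{\tau_m}(u_m)),\qquad
\al_\tau(u)=\bigcup_j\al_{\tau_j}(u_j).
\]
If the head sort of $u$ is not $\tau$, put $\capp_\tau(u)=z_{\tau,[u]}$ and $\al_\tau(u)=\{u\}$. Thus $\capp_\tau(u)$ is well-sorted of sort $\tau$, and it is original if $u$ is. The subterm occurrences that it replaces by variables are the \emph{aliens}. Define an increasing sequence of sets of firm terms by $A_0=\V$ and
\[
A_{j+1}=\V\cup\{u\mid u\text{ is firm, has head sort }\tau\ne\bot,\text{ and }\al_\tau(u)\subseteq A_j\}.
\]

\emph{Claim 1. $A_j$ is closed under $\to$. If $\al_\tau(u)\subseteq A_j$ and $u\to v$, then $\al_\tau(v)\subseteq A_j$ and $\capp_\tau(u)\ras\capp_\tau(v)$.}

The set $A_0$ is closed, and the second statement for $j$ implies that $A_{j+1}$ is closed. So it suffices to prove the second statement when $A_j$ is closed. A step inside an alien preserves its membership in $A_j$, its head sort and its class. The cap is then unchanged. For the other steps, observe that a well-sorted term $p$ of sort $\tau'$ satisfies
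\[
\capp_{\tau'}(p\theta)=p\hat\theta,\qquad \al_{\tau'}(p\theta)=\bigcup_{x\in\vars(p)}\al_{\tau_x}(x\theta),
\]
where $\tau_x$ is the sort of $x$ and $x\hat\theta=\capp_{\tau_x}(x\theta)$. Applied to the two sides of the rule, this shows that the cap makes a step and that no new aliens appear.

\emph{Claim 2. Finitely many pairwise convertible original terms in $A_j$ have a common $\R$-reduct in $A_j$.}

This claim for $j$ has the following consequence.
\begin{quote}
$(*_j)$ Let $s$ and $t$ be original with $\al_\tau(s)\cup\al_\tau(t)\subseteq A_j$. Then there is a substitution $\delta$ that maps the variables of the two caps to original terms in $A_j$, such that $s\ras_\R\capp_\tau(s)\delta$ and $t\ras_\R\capp_\tau(t)\delta$.
\end{quote}
To see this, let $\delta$ map $z_{\tau',[u]}$ to a common $\R$-reduct of the aliens of $s$ and $t$ that lie in $[u]$.

We prove Claim 2 by induction on $j$. By completeness and Claim 1, $A_j$ is closed under $\to_\R$, so it suffices to join two terms $s\approx t$. By confluence they have a common reduct $v$. Being firm, they have the same head sort. If it is $\bot$, then $s=v=t$; this covers $j=0$. Otherwise it is a sort $\tau$, and the aliens of $s$ and $t$ lie in $A_{j-1}$. By Claim 1, both $\capp_\tau(s)$ and $\capp_\tau(t)$ rewrite to $\capp_\tau(v)$. By hypothesis these caps are joinable in $\R$. Since $\to_\R$ is closed under substitutions, $(*_{j-1})$ shows that $s$ and $t$ are joinable in $\R$.

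\emph{Claim 3. Every original term has an $\R$-reduct in some $A_j$.}

We use structural induction. Variables lie in $A_0$. In any other term, first rewrite all arguments into a common $A_j$. The resulting term $s$, of head sort $\tau$ say, satisfies $\al_\tau(s)\subseteq A_j$. If $s$ is firm, then $s\in A_{j+1}$. Otherwise $s$ has a reduct whose head sort is not $\tau$. By Claim 1, $\capp_\tau(s)$ then rewrites to a variable $z$, which must occur in $\capp_\tau(s)$. By hypothesis $\capp_\tau(s)$ and $z$ are joinable in $\R$, so $\capp_\tau(s)\ras_\R z$. Now $(*_j)$ gives $s\ras_\R z\delta\in A_j$.

Finally, two convertible original terms have $\R$-reducts in a common $A_j$ by Claim 3. These reducts are convertible by completeness, and joinable in $\R$ by Claim 2.
\end{proof}

We can now state the main result.

\begin{theorem}[soundness for confluence]\label{tm_main}
Let $\R$ be a DCTRS and let $\U$ be $\useq$, $\uconf$ or any other unraveling from Definition~\ref{df_unravel}. If $\UR$ is confluent and has an admissible stratification, then $\U$ is sound for joinability and $\R$ is confluent. Both conclusions hold for all original terms, whether well-sorted or not.
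\end{theorem}

\begin{proof}
By Lemmas~\ref{lm_levels} and~\ref{lm_unsort}, convertible original terms are joinable in $\R$. This includes soundness for joinability. By completeness, $s\leftrightarrow^*_\R t$ implies $s\approx t$, so $\R$ is confluent.
\end{proof}

\begin{corollary}[special cases]\label{co_cases}
Let $\R$ be a DCTRS such that $\UR$ is confluent. Each of the following implies that $\R$ is confluent.
\begin{enumerate}
\item Every original term has an innermost derivation to a normal form in $\UR$.
\item $\R$ is operationally terminating.
\item $\R$ is weakly normalizing, and its normal forms are normal forms of $\UR$.
\item $\R$ is weakly left-linear.
\item $\R$ is a right-stable constructor system, and in some stratification every critical variable has a smaller level than its rule.
\end{enumerate}
\end{corollary}

\begin{proof}
In cases 1--4 take a single sort of level $0$. In cases 1--3, condition (N) holds by Lemma~\ref{lm_norm}. In case 4 there are no critical variables and no terms of lower level, so all rules are tame and (L) holds. In case 5 every level satisfies (L).
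\end{proof}

Case 1 contains the main theorem of \cite{Gme17}, case 3 contains \cite[Theorem~5.16]{GLV24}, and case 4 is the criterion of \cite{GNG13}. The next two examples lie outside cases 1--4. To verify confluence of their unravelings we use persistency \cite{AT97}: a many-sorted TRS that is confluent on well-sorted terms is confluent on all terms.

\begin{example}[streams]\label{ex_stream}
Let $\R$ consist of
\begin{gather*}
\m{max}(x,x)\to x,\qquad \m{max}(0,x)\to x,\qquad \m{max}(x,0)\to x,\\
\m{max}(\m s(x),\m s(y))\to\m s(\m{max}(x,y)),\\
\m{from}(x)\to x:\m{from}(\m s(x)),\qquad \m{meet}(x:xs,\;x:ys)\to x:\m{meet}(xs,ys),\\
\m{pairs}(x:xs)\to\m{max}(x,y):\m{pairs}(ys)\La xs\ras y:ys .
\end{gather*}
The system is not weakly left-linear, and $\m{from}(0)$ has no normal form in $\R$ or in $\UR$. Give numbers level $0$ and streams level $1$. Level $0$ satisfies (T) but not (L). Level $1$ satisfies (L) but neither (N) nor (T).

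The rules of level $0$ terminate and their critical pairs are joinable. For a well-sorted term $u$, let $\nu(u)$ result from normalizing the maximal subterms of level $0$, and regard these normal forms as constants. Instantiate the level-$0$ variables in the level-$1$ rules of $\UR$ by normal forms in all possible ways, and apply $\nu$ to the right-hand sides. This gives an infinite orthogonal, hence confluent, TRS $\Q$. A step $u\to v$ gives $\nu(u)\ras_\Q\nu(v)$, and each $\Q$-step is a derivation in $\UR$. Since also $u\ras\nu(u)$, the system $\UR$ is confluent on well-sorted terms, and by persistency on all terms. By Theorem~\ref{tm_main}, $\R$ is confluent.
\end{example}

\begin{example}[an unsound, non-normalizing unraveling]\label{ex_unsound}
Let $\mathcal B$ be the following part of an example from \cite{GGS12,Gme17}:
\begin{gather*}
\m a\to\m c,\quad\m a\to\m d,\quad\m b\to\m c,\quad\m b\to\m d,\quad
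\m c\to\m e,\quad\m d\to\m e,\quad\m k\to\m e,\quad\m l\to\m e,\\
\m s(\m c)\to\m t(\m k),\quad\m s(\m c)\to\m t(\m l),\quad\m s(\m e)\to\m t(\m e),\quad
\m f(x)\to\tup{x,y}\La\m s(x)\ras\m t(y).
\end{gather*}
The TRS $\U(\mathcal B)$ is terminating and confluent. In it, $\m f(\m a)$ and $\m f(\m b)$ have the common reduct $U(\m s(\m c),\m d)$, which rewrites to both $\tup{\m d,\m k}$ and $\tup{\m d,\m l}$. In $\mathcal B$, no common reduct of $\m f(\m a)$ and $\m f(\m b)$ rewrites to both pairs. Such a reduct would have to be $\m f(\m d)$ or $\tup{\m d,v}$ with $v\in\{\m k,\m l,\m e\}$. The former reaches only pairs with second component $\m e$, and the latter reaches at most one of the two.

Let $\R$ consist of $\mathcal B$ at level $0$ and $\m g(x,x)\to\m h(x,x,\m g(x,x))$ at level $1$. The term $\m g(\m f(\m a),\m f(\m b))$ rewrites to
\[
\m h\bigl(\tup{\m d,\m k},\tup{\m d,\m l},\m g(\tup{\m d,\m k},\tup{\m d,\m k})\bigr)
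\]
in $\UR$ but not in $\R$, so $\U$ is unsound for $\R$. The term $\m g(\m e,\m e)$ has no normal form. The argument of Example~\ref{ex_stream} shows that $\UR$ is confluent. Both levels satisfy (L), so $\R$ is confluent.
\end{example}

Theorem~\ref{tm_counter} shows that the restriction on critical variables in (L) cannot be dropped, because the rules of that system are tame. Neither part of tameness can be dropped from Definition~\ref{df_tame} either.

\begin{example}[a used variable in two patterns]
Let $\R$ consist of $\m a\to\m c(\m a)$ at level $0$ and the following rules at level $1$:
\[
\m f(x)\to\m B\La\m c(x)\ras x,\qquad \m C\to\m f(\m a),\qquad\m C\to\m B .
\]
Level $0$ satisfies (L). Level $1$ satisfies (L) and (T) except for Definition~\ref{df_tame}(i). The conditional rule unravels to $\m f(x)\to U(\m c(x),x)$ and $U(x,x)\to\m B$.

Level $0$ is confluent. Consider a well-sorted term $U(u,v)$. If $u$ and $v$ are joinable, all its reducts rewrite to $\m B$. Otherwise only steps of level $0$ are ever possible. In both cases any two reducts are joinable. Every reduct of $\m f(u)$ rewrites to a reduct of $U(\m c(u),u)$, and every reduct of $\m C$ rewrites to $\m B$. So $\UR$ is confluent by persistency.

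In $\R$, the term $\m c^{j+1}(\m a)$ never rewrites to $\m c^j(\m a)$. Hence the reducts $\m f(\m a)$ and $\m B$ of $\m C$ are not joinable in $\R$.
\end{example}

\begin{example}[a reducible pattern of lower level]
Let $\R$ consist of $\mathcal B$ at level $0$ and the following rules at level $1$:
\begin{gather*}
\m A\to\m G(\m f(\m a),\m f(\m b)),\qquad \m G(x,x)\to\m H(x,x),\qquad \m H(x,y)\to\m A,\\
\m H(\tup{\m d,\m k},\tup{\m d,\m l})\to\m B,\qquad\m C\to\m A,\qquad\m C\to\m B .
\end{gather*}
Both levels satisfy (L), except that one rule violates Definition~\ref{df_tame}(ii). By Example~\ref{ex_unsound}, $\m A$ rewrites to the normal form $\m B$ in $\UR$ but not in $\R$. So $\R$ is not confluent. The TRS
\[
\Q=\U(\mathcal B)\cup\{\m A\to\m B,\ \m C\to\m B,\ \m G(x,x)\to\m B,\ \m H(x,y)\to\m B\}
\]
terminates and has only the critical pairs of $\U(\mathcal B)$, so it is confluent. Its rules are derivations in $\UR$, and it joins the two sides of every rule of $\UR$. As in Theorem~\ref{tm_counter}, $\UR$ is confluent.
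\end{example}

\section{Conclusion}\label{sec_conc}

\subsection{Summary}

Confluence of the sequential unraveling does not imply confluence of a right-stable DCTRS. This holds even for terminating normal constructor systems whose unraveling is weakly normalizing (Theorem~\ref{tm_counter}). The implication is valid for every DCTRS whose unraveling has an admissible stratification (Theorem~\ref{tm_main}). In particular, weak innermost normalization of $\UR$ suffices but weak normalization does not, and operational termination of $\R$ suffices but termination does not.

\subsection{Related Work and Perspectives}

The closest results are the criteria of \cite{GNG13,Gme17,GLV24}, which Corollary~\ref{co_cases} recovers. The use of innermost derivations for confluence is due to Gmeiner \cite{Gme17}. For right-stable systems and $\useq$, case 1 of the corollary can also be read off from his proof. The principal additions here are the counterexample, the relative conditions (L) and (T), and the combination of the three conditions across levels. Lemma~\ref{lm_safe} extends the soundness theorem for weakly left-linear DCTRSs of \cite{GGS12}. Soundness can also be enforced by context-sensitive rewriting \cite{SG10}, which forbids steps in stored variable bindings. Safe derivations allow such steps.

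The idea of using sorts to confine non-linear variables to a well-behaved part of a system comes from the work of Suzuki, Aoto and Toyama \cite{SAT13} and of Aoto, Toyama and Uchida \cite{ATU14} on unconditional TRSs. They instantiate these variables by normal forms, as we did in Example~\ref{ex_stream}. Conditions (L) and (T) do not need normal forms at lower levels.

Some known criteria are not subsumed by our result. These include criteria based on other soundness conditions, such as right-linearity \cite{GGS12,NSS12}, or on structure-preserving transformations \cite{NYG14}. They also include the direct criteria for quasi-decreasing strongly deterministic systems \cite{ALS94,SS17} and for properly oriented, right-stable orthogonal systems \cite{SMI95}. These two direct criteria do not apply to Examples~\ref{ex_stream} and~\ref{ex_unsound}, which are neither terminating nor left-linear.

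Theorem~\ref{tm_main} gives a sufficient condition, and we do not claim that admissibility is necessary. We leave open whether part (ii) of tameness is needed in condition (T), and whether the theorem carries over to structure-preserving transformations.

\end{document}
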